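\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Inverse Reinforcement Learning without Bellman Completeness:\\
Exact Minimax Rates under Stationary Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In maximum-entropy inverse reinforcement learning, a normalized reward can be
recovered by estimating the behavior policy and then evaluating a $Q$-function.
The finite-sample guarantee of van der Laan, Kallus, and Bibaut for this
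procedure contains the inherent Bellman error of the function class, so it need
not tend to zero even when the class contains the true $Q$-function. We remove
this term under the same coverage assumption and determine the resulting minimax
rate up to constants. For discount $\gamma$, coverage constant $C$, and classes
of log-cardinality $d\in[\log n,n/2]$, the rate is $\sqrt{d/n}$ if
$C<(2/\gamma-1)^2$, is $\sqrt{d/n}\,\log(n/d)$ at equality, and is $(d/n)^{1/p}$
otherwise, where $p>2$ solves
\[
(C-1)\,\gamma^p\,(p-1)^{p-1}/p^p=1-\gamma .
\]
A tuning-free tournament of isotonic regressions attains all three rates. It uses
no model of a density ratio, and it regains the regression rate when the class is
Bellman complete. Below the threshold, unmodified fitted $Q$-evaluation attains
the regression rate on every convex class. The lower bounds hold with two
actions, an anchor-action normalization, and a known behavior policy.
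\end{abstract}

\section{Introduction}

Inverse reinforcement learning (IRL) infers what an agent values from the choices
it makes. In the maximum-entropy model \cite{ziebart}, or equivalently the
dynamic discrete-choice model with Gumbel shocks \cite{rust,hotz}, choices
determine the reward only up to potential-based shaping \cite{ng}. A
normalization, such as a known reward for one anchor action \cite{geng}, removes
the ambiguity.

Van der Laan, Kallus, and Bibaut \cite{genpqr} showed that, for every statewise
affine normalization, the reward is an explicit function of one $Q$-function.
Their method, Generalized Policy-to-$Q$-to-Reward (GenPQR), estimates the policy
by classification and the $Q$-function by fitted $Q$-evaluation (FQE). Their main
result \cite[Theorem~4]{genpqr} bounds the reward error under a coverage
condition that compares the data with a stationary distribution of the
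normalization policy.

That bound includes the inherent Bellman error, which measures how well the
function class approximates the Bellman update of each of its members. This error
does not decrease with the sample size. It can be large for a correctly specified
class, and it can grow when the class is enlarged. Known ways to avoid it
introduce another requirement, such as a model for an occupancy ratio or a
stronger form of coverage. We ask what can be achieved with no such addition, and
we give matching upper and lower bounds.

\textbf{Our contributions.}
First, we show that under the coverage condition of \cite{genpqr}, the error of a
candidate $Q$-function is revealed by testing its Bellman residual against
monotone functions of that error. The strength of these tests is governed by an
explicit exponent $p_\star$ that depends only on the discount and the coverage
constant.

Second, we turn this fact into an estimator and prove our main result,
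Theorem~\ref{thm:main}. Its error is at most the smaller of two bounds. One has
no inherent Bellman error and tends to zero whenever the models are correct. The
other has the form of the bound in \cite{genpqr}. In both, the polynomial factor
in the smallest action probability is replaced by a logarithmic one.

Third, we show that the original GenPQR algorithm needs no completeness on convex
classes when $\gamma(1+\sqrt C)<2$ (Theorem~\ref{thm:fqe}).

Fourth, we prove that the threshold, the exponent above it, and the logarithm at
it are optimal among all estimators (Theorem~\ref{thm:lower} and
Corollary~\ref{cor:minimax}).

\subsection{Related Work}

\textbf{Normalized reward recovery.}
The identification result and the two-stage reduction used here are those of
\cite{genpqr}, which extends \cite{geng}. Later work studies inference on
functionals of the reward \cite{inference}, reward transfer \cite{transfer}, and
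fast rates for linear rewards in finite horizons \cite{fast}. Our target is the
whole normalized reward under general function approximation, as in
\cite{genpqr}.

\textbf{Fitted evaluation without completeness.}
Classical analyses of fitted iteration rely on a small inherent Bellman error
\cite{munos,antos}. Projected Bellman updates contract under stationary sampling
\cite{tvr}, and remain stable under conditions that tie the function class to the
dynamics \cite{kolter,zanette}. The closest recent result is occupancy-weighted
FQE \cite{weighted,fore}, which removes completeness when both the $Q$-function
and an occupancy ratio are modeled correctly. We use no model of the ratio. Our
lower bound identifies exactly when some additional structure of this kind is
needed for the rate $\sqrt{d/n}$.

\textbf{Tournaments and test functions.}
Pairwise comparison of candidate value functions is due to Xie and Jiang
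\cite{bvft}. Their guarantee requires every transition distribution to have a
bounded density with respect to the data, which our coverage condition does not
imply. Tournaments for model selection in policy evaluation are developed in
\cite{liu,tournaments}, and general test functions for Bellman residuals in
\cite{zw}. Other guarantees under realizability alone are stated through coverage
quantities that depend on the features or on learned weights
\cite{unifying,qmmr}. Isotonic regression has been used for Bellman calibration
\cite{calibration}. We borrow the tournament format from this literature. Our
contribution is the sharp inequality that links monotone tests to the coverage
constant.

\textbf{Lower bounds.}
Realizability and ordinary concentrability do not suffice for efficient offline
evaluation \cite{foster}. Jia et al.\ \cite{jia} bound the finite-horizon sample
complexity from both sides through the concentrability of an aggregated model,
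which can be exponential in the horizon. Optimal approximation factors for linear
classes are studied in \cite{factors}. We take from \cite{foster,jia} the device
of hiding state types behind random labels. To our knowledge, the threshold and
the exact rates obtained here are new.

\section{Problem Setup}

We use the model of \cite{genpqr}. The state space is $\mathcal S$, the action
set $\mathcal A$ is finite, and $\gamma\in(0,1)$. We observe $n$ independent
transitions with $s_i\sim\rho$, $a_i\sim\pi(\cdot\mid s_i)$, and
$s_i'\sim P(\cdot\mid s_i,a_i)$. Let $\nu=\rho\otimes\pi$, and let $\|\cdot\|$
and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\nu)$. The
log-policy $u^\star=\log\pi$ is bounded.

\textbf{The normalized reward.}
A known policy $\mu$ and a known bounded function $g$ specify the normalization
$\mu r=g$, where $(\mu f)(s)=\sum_a\mu(a\mid s)f(s,a)$. Write
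\[
(P\mu f)(s,a)=\E[(\mu f)(s')\mid s,a],\qquad
\T_uf=u-g+\gamma P\mu f,\qquad \T=\T_{u^\star},
\]
and let $Q^\star$ be the bounded fixed point of $\T$. By
\cite[Theorem~1]{genpqr}, when $\nu P\ll\rho$, the unique bounded reward that
satisfies the normalization and has $\pi$ as its soft-optimal policy is
\begin{equation}\label{eq:reward}
r^\star=Q^\star-\mu Q^\star+g .
\end{equation}
Our goal is to estimate $r^\star$ in $L^2(\nu)$. The following two assumptions
are Assumptions~1 and~2 of \cite{genpqr}. The first implies $\nu P\ll\rho$.

\begin{assumption}[Stationary coverage]\label{ass:cov}
For some state distribution $d_\mu$ that is stationary under $(\mu,P)$, and for
finite constants $C_1,C_2,C_3$,
\[
\nu P\le C_1d_\mu,\qquad d_\mu\le C_2\rho,\qquad \mu\le C_3\pi .
\]
We write $C=C_1C_2C_3\ge1$; this constant is called $C_{\rm cov}$ in
\cite{genpqr}.
\end{assumption}

\begin{assumption}[Policy estimation]\label{ass:pol}
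There is $\underline p>0$ such that, for each $\delta\in(0,1/2)$, the estimate
$\hat\pi$ satisfies, with probability at least $1-\delta$,
\[
\min\{\pi,\hat\pi\}\ge\underline p,\qquad
\E_{s\sim\rho}\KL\{\pi(\cdot\mid s)\,\|\,\hat\pi(\cdot\mid s)\}
\le\rho_\pi(n,\delta)^2 .
\]
\end{assumption}

We set $\hat u=\log\hat\pi$ and
$\varepsilon_\pi(\delta)=\sqrt{2+\log(1/\underline p)}\;\rho_\pi(n,\delta)$. As
in \cite{genpqr}, let
\[
C_{\rm conc}=\sup_{j\ge0}\Bigl\|\frac{d\{\nu(P\mu)^j\}}{d\nu}\Bigr\|_\infty\le C,
\qquad
\kappa=1+\frac{\gamma\sqrt{C_{\rm conc}}}{1-\gamma}.
\]

\textbf{Realizability and completeness.}
For a class $\F$ of state--action functions, define
\[
a_\F=\inf_{f\in\F}\|f-Q^\star\|,\qquad
b_\F=\inf_{f\in\F}\|f-\T f\|,\qquad
\varepsilon_\F=\sup_{f\in\F}\inf_{h\in\F}\|\T f-h\| .
\]
The first two are equivalent measures of approximation error:
$a_\F/\kappa\le b_\F\le(1+\gamma\sqrt C)a_\F$ by Lemmas~\ref{lem:split}
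and~\ref{lem:basic}. Both vanish under \emph{realizability}, $Q^\star\in\F$. The
third is the inherent Bellman error, and $\F$ is \emph{Bellman complete} if it is
zero. The bound of \cite{genpqr} uses its sup-norm version
$\varepsilon_\F^\infty\ge\varepsilon_\F$.

\section{From coverage to stability}

\subsection{Splitting the behavior distribution}

Assumption~\ref{ass:cov} divides the data distribution into a stationary part and
a remainder whose successors are covered by the stationary part. The division is
used only in the analysis.

\begin{lemma}[Stationary part and remainder]\label{lem:split}
Under Assumption~\ref{ass:cov}, let $\nu_0=(d_\mu\otimes\mu)/(C_2C_3)$ and
$\nu_1=\nu-\nu_0$. Then
\[
\nu_1\ge0,\qquad \nu_0P\mu=\nu_0,\qquad \nu_1P\mu\le(C-1)\nu_0 .
\]
Consequently, with $\|\cdot\|_{\nu_j}$ the norm of $L^2(\nu_j)$,
\[
\|P\mu f\|_{\nu_0}\le\|f\|_{\nu_0},\qquad
\|P\mu f\|_{\nu_1}\le\sqrt{C-1}\,\|f\|_{\nu_0},\qquad
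\|P\mu f\|\le\sqrt C\,\|f\|_{\nu_0}.
\]
\end{lemma}

\subsection{The critical exponent}

Let $\psi(p)=\gamma^p(p-1)^{p-1}/p^p$. This function decreases strictly from
$\gamma$ to $0$ on $[1,\infty)$. Define
\begin{equation}\label{eq:pstar}
p_\star=\min\{p\ge1:(C-1)\psi(p)\le1-\gamma\},\qquad
\gamma_C=\frac{\gamma(1+\sqrt C)}2 .
\end{equation}
Since $\psi(2)=\gamma^2/4$, the exponent $p_\star$ is below, equal to, or above
$2$ according as $\gamma_C$ is below, equal to, or above $1$. Our rates are
expressed through
\begin{equation}\label{eq:omega}
\omega(\eta)=
\begin{cases}
\eta, & \gamma_C<1,\\
\eta\log(e/\eta), & \gamma_C=1,\\
\eta^{2/p_\star}, & \gamma_C>1,
\end{cases}
\qquad 0<\eta\le1,
\end{equation}
with $\omega(\eta)=1$ for $\eta>1$. The function $\omega$ is nondecreasing,
$\omega(\eta)\ge\min\{\eta,1\}$, and $\omega(c\eta)\le c\,\omega(\eta)$ for
$c\ge1$.

If a candidate $f$ has error $\Delta=f-Q^\star$, its Bellman residual is
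$f-\T f=(I-\gamma P\mu)\Delta$. We test this residual against truncated powers of
the error,
\[
\phi_{p,t}(x)=\sgn(x)\,|x|^{p-1}\,1\{|x|>t\}.
\]

\begin{lemma}[Positivity of truncated power tests]\label{lem:key}
Under Assumption~\ref{ass:cov}, let $p>1$, $p\ge p_\star$, and $t\ge0$. For every
bounded $\Delta$,
\[
\bigl\langle\phi_{p,t}(\Delta),(I-\gamma P\mu)\Delta\bigr\rangle
\ge(1-\gamma)\int|\Delta|^p\,1\{t<|\Delta|\le t/\gamma\}\,d\nu_0 .
\]
\end{lemma}

The stationary part contributes a gain with coefficient $1-\gamma$, and the
remainder causes a loss with coefficient at most $(C-1)\psi(p)$. The two balance
at $p_\star$. For $t=0$ the lemma says that $I-\gamma P\mu$ is accretive on
$L^p(\nu)$. Truncation leaves a positive term even at the critical exponent,
which is what allows us to obtain rates without extra logarithms.

\subsection{Monotone tests control the error}

\begin{lemma}[Stability]\label{lem:stability}
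Under Assumption~\ref{ass:cov}, for each $\Delta$ with $|\Delta|\le1$ there is a
set $\Phi_\Delta$ of at most three nondecreasing functions
$\phi:[-1,1]\to[-1,1]$ with the following property. If $\eta>0$ and
\begin{equation}\label{eq:tests}
\bigl\langle\phi(\Delta),(I-\gamma P\mu)\Delta\bigr\rangle
\le\eta\,(\|\phi(\Delta)\|+\eta)\qquad\text{for all }\phi\in\Phi_\Delta,
\end{equation}
then $\|\Delta\|\le c_\star\,\omega(\eta)$, where $c_\star$ depends only on
$(\gamma,C)$.
\end{lemma}

\section{A tournament algorithm}

The tests in Lemma~\ref{lem:stability} are unknown. Under realizability, however,
each is a monotone function of $f-h$ for some $h\in\F$. One isotonic regression
searches over all monotone functions of a given difference. We therefore score a
candidate by the largest part of its temporal-difference residual that such a
regression can explain.

\begin{algorithm}[ht]
\caption{\textsc{GenPQR with an isotonic tournament}}
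\label{alg:iso}
\begin{algorithmic}[1]
\REQUIRE Transitions $\{(s_i,a_i,s_i')\}_{i=1}^n$, log-policy $\hat u$ fitted on
an independent sample, normalization $(\mu,g)$, discount $\gamma$, finite class
$\F$
\FOR{$f\in\F$}
\STATE $Z_i(f)\gets f(s_i,a_i)-\hat u(s_i,a_i)+g(s_i)-\gamma(\mu f)(s_i')$ for
each $i$
\STATE For each $h\in\F$, let $\hat Z_i(f,h)$ be the fitted values of the
nondecreasing least-squares regression of $Z_i(f)$ on the scalar
$(f-h)(s_i,a_i)$
\STATE $S(f)\gets\max_{h\in\F}\{n^{-1}\sum_i\hat Z_i(f,h)^2\}^{1/2}$
\ENDFOR
\ENSURE $\hat r=\hat Q-\mu\hat Q+g$, where $\hat Q\in\arg\min_{f\in\F}S(f)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:iso} does not use $C$, $p_\star$, or any approximation error.
It performs $|\F|^2$ one-dimensional regressions, each in time $O(n\log n)$. For
an infinite class, we run it on a subset that is a $\tau$-net in the sup norm.
This increases $b_\F$ by at most $2\tau$ and $\varepsilon_\F$ by at most $\tau$.
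For a class that is Lipschitz in $d$ bounded parameters, taking $\tau=1/n$ gives
log-cardinality $O(d\log n)$.

\section{Theoretical Guarantees}

\subsection{Finite-sample bound for the isotonic tournament}

Let $B>0$ satisfy
\begin{equation}\label{eq:B}
\sup_{f\in\F}\sup_{s,a}|f(s,a)|\le B,\qquad
\sup_s|g(s)|+\log(1/\underline p)\le B .
\end{equation}

\begin{theorem}[Reward recovery without Bellman completeness]\label{thm:main}
Suppose that Assumptions~\ref{ass:cov} and~\ref{ass:pol} hold and that $\F$ is
finite. For $\delta\in(0,1)$, let
\[
\Lambda=b_\F+\varepsilon_\pi(\delta/2)+B\sqrt{\frac{\log(en|\F|/\delta)}n}.
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:iso}
satisfies
\[
\|\hat r-r^\star\|\le\sqrt{C_3}\,
\min\Bigl\{c_\star B\,\omega(\Lambda/B),\;\;
c\,\kappa\,(\varepsilon_\F+\Lambda)\Bigr\},
\]
where $c$ is universal and $c_\star$ depends only on $(\gamma,C)$.
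\end{theorem}

\textbf{Proof sketch.}
An isotonic regression explains only $O(\log n/n)$ of the variance of pure noise,
so the best candidate has score $O(\Lambda)$. The winner's score is no larger.
Its residual is therefore nearly orthogonal to the tests of
Lemma~\ref{lem:stability}, which gives the first bound. For the second, we use
the linear test $\hat Q-h$ with $h$ close to $\T\hat Q$, as in modified Bellman
residual minimization \cite{antos}. Appendix~\ref{app:upper} gives the details.

\textbf{Discussion.}
Suppose that $Q^\star\in\F$, and that $\log|\F|$ and $n\rho_\pi^2$ are of order
$d\ge\log n$. The first bound is then of order $\omega(\sqrt{d/n})$, which tends
to zero polynomially for every $\gamma<1$ and every finite $C$. For example, at
$\gamma=0.9$ the rate is $\sqrt{d/n}$ for $C\le1.49$, while $C=2$ gives
$p_\star\approx3.15$. If the class is also complete, the second bound gives
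$\sqrt{d/n}$ for every $C$, with no change to the algorithm.

\textbf{Comparison to the original GenPQR bound.}
Apart from iteration error and universal constants, Theorem~4 of \cite{genpqr}
gives
\[
\sqrt{C_3}\,\Bigl\{\kappa\,(\varepsilon_\F^\infty+\rho_Q)
+\Bigl(1+\frac{\gamma\sqrt C}{1-\gamma}\Bigr)
\frac{\rho_\pi}{\sqrt{\underline p}}\Bigr\},
\]
where $\rho_Q$ is the regression rate. Our first bound removes
$\varepsilon_\F^\infty$. Our second replaces it by $\varepsilon_\F+b_\F$ and
replaces $\underline p^{-1/2}$ by $\sqrt{2+\log(1/\underline p)}$. The term
$b_\F$ is zero under realizability, is at most $\varepsilon_\F$ for a convex
class, and is always at most $2\varepsilon_\F^\infty/(1-\gamma)$
(Lemma~\ref{lem:basic}). The cost is computational: FQE needs only a regression
routine, whereas the tournament enumerates a net.

\subsection{Finite-sample bound for GenPQR with FQE}

Below the threshold, no enumeration is needed for convex classes. FQE starts from
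$\hat Q^{(0)}=0$ and obtains $\hat Q^{(k)}\in\F$ by regressing
$\hat u(s_i,a_i)-g(s_i)+\gamma(\mu\hat Q^{(k-1)})(s_i')$ on $(s_i,a_i)$. After
$K\ge1$ steps, GenPQR returns $\hat r=\hat Q^{(K)}-\mu\hat Q^{(K)}+g$. The next
condition is Assumption~3 of \cite{genpqr}.

\begin{assumption}[Regression accuracy]\label{ass:reg}
The class $\F$ is uniformly bounded and contains $0$. For each $k\le K$ and
$\delta\in(0,1/2)$, with probability at least $1-\delta$,
\[
\|\T_{\hat u}\hat Q^{(k-1)}-\hat Q^{(k)}\|^2
-\inf_{f\in\F}\|\T_{\hat u}\hat Q^{(k-1)}-f\|^2\le\rho_Q(n,\delta)^2 .
\]
\end{assumption}

\begin{theorem}[Unweighted FQE below the threshold]\label{thm:fqe}
Suppose that Assumptions~\ref{ass:cov}--\ref{ass:reg} hold, that $\F$ is convex,
and that $\gamma_C<1$. With probability at least $1-\delta$, GenPQR with FQE
satisfies
\[
\|\hat r-r^\star\|\le2\sqrt{C_3}\left\{\gamma_C^K\|Q^\star\|
+\frac{a_\F+\rho_Q(n,\delta/(2K))+\varepsilon_\pi(\delta/2)}{1-\gamma_C}\right\}.
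\]
\end{theorem}

A direct contraction argument in $L^2(\nu)$ would require $\gamma\sqrt C<1$. We
reach the weaker condition $\gamma_C<1$ by showing that the update, although
projected in $L^2(\nu)$, contracts in $L^2(\nu_0)$.

\subsection{Matching lower bounds}

Fix $\gamma\in(0,1)$ and $C_1,C_2,C_3>1$. By an \emph{anchor family} we mean a
set of instances $(\rho,P)$ that satisfy Assumption~\ref{ass:cov} with these
constants and that share a finite state space, two actions, an anchor-action
normalization $(\mu,g)$, a policy $\pi$, and a class $\F$. The shared objects are
known to the estimator.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are $c_1,\eta_0,B_0>0$, depending only on $(\gamma,C_1,C_2,C_3)$, for which
the following hold. All families satisfy \eqref{eq:B} with $B=B_0$ and
$\underline p=\min\pi$.
\begin{enumerate}
\item[(a)] For all integers $1\le d\le n$, there is an anchor family with
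$|\F|=2^d$ and $Q^\star\in\F$ on which
\[
\inf_{\hat r}\sup_{(\rho,P)}\E\|\hat r-r^\star\|^2
\ge c_1\,\omega\bigl(\sqrt{d/n}\bigr)^2 .
\]
\item[(b)] If $\gamma_C\ge1$, then for every $n$ and every $\eta\in(0,\eta_0]$
there is an anchor family with $|\F|=2$ and $b_\F\le\eta$ on which the same
minimax risk is at least $c_1\,\omega(\eta)^2$.
\end{enumerate}
\end{theorem}

Part (b) shows that the dependence on approximation error in the first bound of
Theorem~\ref{thm:main} is optimal when $\gamma_C\ge1$. Both lower bounds persist
if $\F$ is enlarged to the convex hull of $\F\cup\{0\}$, which has dimension at
most $d+1$ in (a) and at most $2$ in (b). Hence, when $\gamma_C\ge1$, no
estimator has error linear in the approximation and regression errors. The
condition $\gamma_C<1$ in Theorem~\ref{thm:fqe} is thus necessary.

To state the minimax rate, fix $B\ge B_0$. A \emph{design} consists of
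$(\mathcal S,\mathcal A,\mu,g)$, a class $\F$, and a class $\mathcal U$ of
policies bounded below by some $\underline p$, such that \eqref{eq:B} holds and
$|\F|,|\mathcal U|\le2^d$. Let
\[
\mathfrak R(n,d)=\sup_{\text{designs}}\ \inf_{\hat r}\ \sup_{(\rho,\pi,P)}
\bigl(\E\|\hat r-r^\star\|^2\bigr)^{1/2},
\]
where the inner supremum is over instances with $\pi\in\mathcal U$ and
$Q^\star\in\F$ that satisfy Assumption~\ref{ass:cov}.

\begin{corollary}[Minimax rate]\label{cor:minimax}
For $n\ge4$ and $\log n\le d\le n$, with constants depending only on
$(\gamma,C_1,C_2,C_3,B)$,
\[
\mathfrak R(n,d)\asymp
\begin{cases}
\sqrt{d/n}, & C<(2/\gamma-1)^2,\\[2pt]
\sqrt{d/n}\,\log(en/d), & C=(2/\gamma-1)^2,\\[2pt]
(d/n)^{1/p_\star}, & C>(2/\gamma-1)^2 .
\end{cases}
\]
\end{corollary}

\noindent\textbf{Conclusion.}
Under stationary coverage, correct models for the policy and the $Q$-function
suffice to recover the normalized reward, and Corollary~\ref{cor:minimax} gives
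the best possible rate. Three questions remain open. We have not optimized the
leading constants. We do not know whether a regression routine alone can attain
the rate when $\gamma_C\ge1$. Finally, our hard instances sample some states that
never occur as successors. Assumption~\ref{ass:cov} permits this, but a better
exponent may be possible if $\rho$ is also assumed stationary under $\pi$.

\section*{Lay summary}
To learn what people value from their choices, one must account for the future
consequences of those choices. A standard guarantee asks the statistical model to
describe the true consequences and also every intermediate quantity that the
algorithm might compute. We show that describing the truth is enough, provided
the data cover the relevant situations. We also determine how much data is
needed. Learning proceeds at the usual speed until the mismatch between the data
and a reference behavior reaches a specific threshold. Beyond that point, every
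method is slower in the worst case.

\appendix

\section{Coverage and Stability}

We repeatedly use the fact that $x^2\le\alpha x+\beta$ implies
$x\le\alpha+\sqrt\beta$ for nonnegative $x,\alpha,\beta$.

\subsection{Proof of Lemma~\ref{lem:split}}

\begin{proof}
Assumption~\ref{ass:cov} gives $d_\mu\otimes\mu\le C_2C_3\nu$, so $\nu_1\ge0$.
Stationarity of $d_\mu$ gives $\nu_0P\mu=\nu_0$. Moreover,
\[
\nu P\mu=(\nu P)\otimes\mu\le C_1\,d_\mu\otimes\mu=C\nu_0,
\]
and subtracting $\nu_0P\mu=\nu_0$ gives the third claim. The norm inequalities
follow by integrating $(P\mu f)^2\le P\mu(f^2)$.
\end{proof}

The same relations give $\nu(P\mu)^j\le C\nu_0\le C\nu$ for $j\ge1$, and hence
$C_{\rm conc}\le C$.

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Write $\phi=\phi_{p,t}$. Let $x$ be the value of $\Delta$ at a state--action pair
and $y$ its value at a successor drawn from $P\mu$. The left side of the lemma is
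the integral of $\phi(x)(x-\gamma y)$ when the first pair is drawn from
$\nu_0+\nu_1$.

\emph{The stationary part.}
Since $\phi$ is nondecreasing, its primitive $G$ satisfies
$\phi(x)(y-x)\le G(y)-G(x)$. The right side integrates to zero under $\nu_0$,
because $\nu_0P\mu=\nu_0$. Writing
$\phi(x)(x-\gamma y)=(1-\gamma)\phi(x)x-\gamma\phi(x)(y-x)$, we obtain
\begin{equation}\label{eq:gain}
\int\phi(\Delta)\,(I-\gamma P\mu)\Delta\,d\nu_0
\ge(1-\gamma)\int|\Delta|^p1\{|\Delta|>t\}\,d\nu_0 .
\end{equation}

\emph{The remainder.}
For all real $x$ and $y$,
\[
\phi(x)(\gamma y-x)\le1\{|x|>t\}\,|x|^{p-1}(\gamma|y|-|x|)
\le\psi(p)\,|y|^p\,1\{|y|>t/\gamma\}.
\]
Indeed, the middle expression is positive only if $t<|x|<\gamma|y|$, and
$z\mapsto z^{p-1}(\gamma|y|-z)$ attains its maximum $\psi(p)|y|^p$ over $z\ge0$
at $z=\gamma|y|(p-1)/p$. Using $\nu_1P\mu\le(C-1)\nu_0$ and
$(C-1)\psi(p)\le1-\gamma$ gives
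\[
\int\phi(\Delta)\,(I-\gamma P\mu)\Delta\,d\nu_1
\ge-(1-\gamma)\int|\Delta|^p1\{|\Delta|>t/\gamma\}\,d\nu_0 .
\]
Adding this to \eqref{eq:gain} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stability}}

\begin{proof}
The conclusion is immediate for $\eta>1$, so let $\eta\le1$. In this proof,
$\lesssim$ hides constants depending only on $(\gamma,C)$.

\emph{The case $\gamma_C<1$.}
Let $\Phi_\Delta$ contain only the identity. Put $x=\|\Delta\|_{\nu_0}$ and
$y=\|\Delta\|_{\nu_1}$. By Cauchy--Schwarz and Lemma~\ref{lem:split},
\[
\langle\Delta,P\mu\Delta\rangle\le x^2+\sqrt{C-1}\,xy
\le\frac{1+\sqrt C}2\,(x^2+y^2),
\]
since $(1+\sqrt C)/2$ is the largest eigenvalue of this quadratic form. Thus
\eqref{eq:tests} gives $(1-\gamma_C)\|\Delta\|^2\le\eta\|\Delta\|+\eta^2$, and so
$\|\Delta\|\le2\eta/(1-\gamma_C)$.

\emph{The tests when $\gamma_C\ge1$.}
Put $p=p_\star\ge2$ and $q=2p-2\ge2$. Define
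\[
E_j=\{\gamma^{j+1}<|\Delta|\le\gamma^j\},\qquad
W=\max_{j\ge0}\int_{E_j}|\Delta|^p\,d\nu_0,\qquad
N_k=\int|\Delta|^k\,d\nu .
\]
The integrals over the $E_j$ are summable, so the maximum is attained at some
$j_0$. Let
$\Phi_\Delta=\{\phi_{p,\gamma^{j_0+1}},\,\phi_{2,0},\,\phi_{q,0}\}$. This set
does not depend on $\eta$. Lemma~\ref{lem:key} and \eqref{eq:tests}, applied to
the first test, give
\begin{equation}\label{eq:shell}
(1-\gamma)W\le\eta\bigl(\sqrt{N_q}+\eta\bigr).
\end{equation}

For $k\in\{2,q\}$, Young's inequality gives
$\phi_{k,0}(x)(x-\gamma y)\ge(|x|^k-|y|^k)/k$. Also
$\|\phi_{k,0}(\Delta)\|^2=N_{2k-2}\le N_k$, because $|\Delta|\le1$. Since
$\nu P\mu\le C\nu_0$, condition \eqref{eq:tests} yields
\[
N_k-C\int|\Delta|^k\,d\nu_0\le k\eta\sqrt{N_k}+k\eta^2 .
\]
Using $k\eta\sqrt{N_k}\le(N_k+k^2\eta^2)/2$ and $k\ge2$, we get
\begin{equation}\label{eq:transfer}
N_k\le2C\int|\Delta|^k\,d\nu_0+2k^2\eta^2,\qquad k\in\{2,q\}.
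\end{equation}
Finally, $\nu_0$ has mass at most one, and
$\Delta^2\le\gamma^{-(j+1)(p-2)}|\Delta|^p$ on $E_j$. Hence, for every integer
$J\ge0$,
\begin{equation}\label{eq:layers}
\int\Delta^2\,d\nu_0\le\gamma^{2J}+W\sum_{j=1}^{J}\gamma^{-j(p-2)} .
\end{equation}

\emph{The case $p=2$.}
Here $q=2$. Take $J=\lceil\log(e/\eta)/\log(1/\gamma)\rceil\ge1$, so that
$\gamma^J\le\eta$. Combining \eqref{eq:shell}--\eqref{eq:layers} gives
$N_2\lesssim J\eta(\sqrt{N_2}+\eta)$. Therefore
$\|\Delta\|=\sqrt{N_2}\lesssim J\eta\lesssim\eta\log(e/\eta)$.

\emph{The case $p>2$.}
Let $A=(1-\gamma^{p-2})^{-1}$. On $E_j$ we have
$|\Delta|^q\le\gamma^{j(p-2)}|\Delta|^p$, so $\int|\Delta|^qd\nu_0\le AW$. By
\eqref{eq:shell} and \eqref{eq:transfer},
$N_q\lesssim\eta(\sqrt{N_q}+\eta)$. Thus $N_q\lesssim\eta^2$, and
\eqref{eq:shell} gives $W\lesssim\eta^2$. Let $J\ge0$ be the largest integer with
$\gamma^J\ge\eta^{2/p}$. Then \eqref{eq:layers} gives
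\[
\int\Delta^2\,d\nu_0\le\gamma^{-2}\eta^{4/p}+AW\eta^{-2(p-2)/p}
\lesssim\eta^{4/p}.
\]
Applying \eqref{eq:transfer} with $k=2$ shows that
$\|\Delta\|\lesssim\eta^{2/p}$.
\end{proof}

\section{Finite-Sample Analysis}\label{app:upper}

\subsection{Technical Lemmas}

Part (a) of the next lemma is from the proof of \cite[Theorem~3]{genpqr}. Part
(c) is a standard type of likelihood-ratio inequality; compare \cite{wongshen}.
We include the short proofs.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:cov}, the following hold for bounded $f$ and uniformly
bounded $\F$.
\begin{enumerate}
\item[(a)] $\|f-\mu f\|\le\sqrt{C_3}\,\|f\|$. In particular,
$\|(f-\mu f+g)-r^\star\|\le\sqrt{C_3}\,\|f-Q^\star\|$.
\item[(b)] $\|f-Q^\star\|\le\kappa\|f-\T f\|$.
\item[(c)] On the event of Assumption~\ref{ass:pol},
$\|\hat u-u^\star\|\le\varepsilon_\pi(\delta)$.
\item[(d)] $b_\F\le2\varepsilon_\F^\infty/(1-\gamma)$. If $\F$ is convex, then
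$b_\F\le\varepsilon_\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $s$, let $\E_\pi$ denote averaging over $a\sim\pi(\cdot\mid s)$, and put
$h=f-\E_\pi f$. Then $\E_\pi(f-\mu f)^2=\E_\pi h^2+(\mu h)^2$ and
\[
(\mu h)^2=\{\E_\pi[(\mu/\pi-1)h]\}^2\le(C_3-1)\,\E_\pi h^2 .
\]
Use $\E_\pi h^2\le\E_\pi f^2$ and integrate over $s$. The second claim follows
from \eqref{eq:reward}.

(b) We have $f-Q^\star=\sum_{j\ge0}\gamma^j(P\mu)^j(f-\T f)$. By Jensen's
inequality, $(P\mu)^j$ has norm at most $\sqrt{C_{\rm conc}}$ on $L^2(\nu)$ for
$j\ge1$.

(c) Let $x=\hat u-u^\star$ and $\ell=\log(1/\underline p)$, so that $x\ge-\ell$.
For $x\ge0$ we have $e^x-1-x\ge x^2/2$. For $x=-y\le0$, the inequality
$e^{-y}\ge(2-y)/(2+y)$ gives $e^x-1-x\ge y^2/(2+y)$. Thus
$x^2\le(2+\ell)(e^x-1-x)$. Since $\E_\pi e^x=1$, the mean of $e^x-1-x$ under
$\nu$ is the averaged KL divergence.

(d) For any $\varepsilon>\varepsilon_\F^\infty$, choose $f_k\in\F$ recursively
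with $\|f_{k+1}-\T f_k\|_\infty\le\varepsilon$. Then
$\limsup_k\|f_k-Q^\star\|_\infty\le\varepsilon/(1-\gamma)$ and
$\|f_k-\T f_k\|\le2\|f_k-Q^\star\|_\infty$, which proves the first claim. For the
second, take $\varepsilon>\varepsilon_\F$ and choose the sequence with
$\|f_{k+1}-\T f_k\|\le\varepsilon$. Since $\T$ is affine, the average
$\bar f\in\F$ of $f_1,\dots,f_K$ satisfies
$\|\bar f-\T\bar f\|\le\varepsilon+\|f_1-f_{K+1}\|/K$. Let $K\to\infty$.
\end{proof}

For a closed convex cone $\mathcal K\subset\mathbb R^n$, let $\Pi_{\mathcal K}$
be the Euclidean projection onto $\mathcal K$. Then
\begin{equation}\label{eq:cone}
|\Pi_{\mathcal K}z|_2=\sup\{v^\top z:v\in\mathcal K,\ |v|_2\le1\}.
\end{equation}
We use two published facts. First, if $N$ is standard Gaussian in $\mathbb R^n$
and $\mathcal M=\{v:v_1\le\dots\le v_n\}$, then
$\E|\Pi_{\mathcal M}N|_2^2=\sum_{k=1}^n1/k$ \cite{almt}. Second, if
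$X_1,\dots,X_n$ are independent with values in $[0,1]$ and $G$ is convex and
$1$-Lipschitz, then $\Pr\{G(X)>\E G(X)+t\}\le e^{-t^2/2}$ for $t>0$
\cite[Theorem~6.10]{blm}.

\begin{lemma}[Isotonic regression of noise]\label{lem:noise}
Let $\mathcal K$ be a closed convex cone that is contained in $\mathcal M$ after
a permutation of the coordinates. Let $\xi_1,\dots,\xi_n$ be independent and
centered, with $|\xi_i|\le\sigma$. For $x>0$, with probability at least
$1-e^{-x}$,
\[
|\Pi_{\mathcal K}\xi|_2\le2\sigma\bigl\{\sqrt{\log(en)}+\sqrt{2x}\bigr\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cone}, $G(z)=|\Pi_{\mathcal K}z|_2$ is convex, positively
homogeneous, and $1$-Lipschitz. Given $\xi$, draw independent signs $\epsilon_i$
with conditional means $\xi_i/\sigma$. Unconditionally these are independent
uniform signs, so they have the law of $\sgn N$. Also
$\E[N\mid\sgn N]=\E|N_1|\cdot\sgn N$, and $\E|N_1|\ge1/2$. Two applications of
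Jensen's inequality give
\[
\E G(\xi)\le\sigma\,\E G(\epsilon)\le2\sigma\,\E G(N)\le2\sigma\sqrt{\log(en)},
\]
where the last step uses \eqref{eq:cone} and the first fact. Now apply the second
fact with $X_i=(\xi_i+\sigma)/(2\sigma)$ and $t=\sqrt{2x}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Here $c\ge1$ is a universal constant that may change from line to line. Write
$\zeta=\{\log(en|\F|/\delta)/n\}^{1/2}$, and let $\|\cdot\|_n$ and
$\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product. Condition
on the sample used to fit $\hat u$, and suppose that the event of
Assumption~\ref{ass:pol} holds at level $\delta/2$.

Let $R_f=f-\T_{\hat u}f$. Then $\E[Z_i(f)\mid s_i,a_i]=R_f(s_i,a_i)$, and both
$Z_i(f)$ and $R_f$ are bounded by $3B$. Choose $f^\circ\in\F$ attaining $b_\F$.
Lemma~\ref{lem:basic}(c) gives $\|R_{f^\circ}\|\le\Lambda$. Let
$\mathcal K_{f,h}$ be the cone of vectors
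$\bigl(\phi((f-h)(s_i,a_i))\bigr)_{i\le n}$ with $\phi$ nondecreasing, so that
$\hat Z(f,h)=\Pi_{\mathcal K_{f,h}}Z(f)$.

\emph{Step 1: a fixed list of tests.}
For $f\in\F$, put $\Delta_f=(f-f^\circ)/(2B)$, and choose $h_f\in\F$ with
$\|h_f-\T f\|\le\varepsilon_\F$. Define
\[
\mathcal W_f=\{\phi(\Delta_f):\phi\in\Phi_{\Delta_f}\}\cup\{(f-h_f)/(2B)\}.
\]
This set has at most four elements and does not depend on the transitions. Each
element is bounded by one and is a nondecreasing function of $f-h$ for some
$h\in\F$. By Bernstein's inequality and a union bound, with probability at least
$1-\delta/4$, we have $\|R_{f^\circ}\|_n\le\|R_{f^\circ}\|+cB\zeta$ and, for all
$f\in\F$ and $w\in\mathcal W_f$,
\begin{equation}\label{eq:bern}
\|w\|_n\le\|w\|+c\zeta,\qquad
\langle w,R_f\rangle\le\langle w,Z(f)\rangle_n+cB\zeta(\|w\|+\zeta).
\end{equation}
Here we used that $w^2$ has variance at most $\|w\|^2$ and that $wZ(f)$ has
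variance at most $9B^2\|w\|^2$.

\emph{Step 2: the winning score is small.}
Given the pairs $(s_i,a_i)$, the cones are fixed and the variables
\[
\xi_i=Z_i(f^\circ)-R_{f^\circ}(s_i,a_i)
=\gamma\{(P\mu f^\circ)(s_i,a_i)-(\mu f^\circ)(s_i')\}
\]
are independent, centered, and bounded by $2B$. By Lemma~\ref{lem:noise} and a
union bound, $\max_h\|\Pi_{\mathcal K_{f^\circ,h}}\xi\|_n\le cB\zeta$ with
probability at least $1-\delta/4$. We work on the intersection of all the events
above, which has probability at least $1-\delta$. Since projections are
nonexpansive,
\[
S(\hat Q)\le S(f^\circ)\le\|R_{f^\circ}\|_n+cB\zeta\le c\Lambda .
\]
By \eqref{eq:cone}, $\langle w,Z(\hat Q)\rangle_n\le S(\hat Q)\|w\|_n$ for
$w\in\mathcal W_{\hat Q}$. Together with \eqref{eq:bern}, this gives
\begin{equation}\label{eq:moment}
\langle w,R_{\hat Q}\rangle\le c\Lambda(\|w\|+\zeta)
\qquad\text{for all }w\in\mathcal W_{\hat Q}.
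\end{equation}

\emph{Step 3: the first bound.}
Let $\Delta=\Delta_{\hat Q}$. Then
$(I-\gamma P\mu)\Delta=(R_{\hat Q}-R_{f^\circ})/(2B)$. Since
$\|R_{f^\circ}\|\le\Lambda$ and $\zeta\le\Lambda/B$, inequality
\eqref{eq:moment} implies \eqref{eq:tests} with $\eta=c\Lambda/B$.
Lemmas~\ref{lem:stability} and~\ref{lem:basic}(b) give
\[
\|\hat Q-Q^\star\|\le2B\|\Delta\|+\|f^\circ-Q^\star\|
\le2c\,c_\star B\,\omega(\Lambda/B)+\kappa b_\F .
\]
Now $b_\F\le\min\{\Lambda,3B\}\le3B\,\omega(\Lambda/B)$, and $\kappa$ is bounded
in terms of $(\gamma,C)$. Lemma~\ref{lem:basic}(a) gives the first bound after
enlarging $c_\star$.

\emph{Step 4: the second bound.}
Let $h=h_{\hat Q}$ and $D=\|\hat Q-h\|$. We have
$\|R_{\hat Q}-(\hat Q-h)\|=\|h-\T_{\hat u}\hat Q\|\le\varepsilon_\F+\Lambda$.
Taking $w=(\hat Q-h)/(2B)$ in \eqref{eq:moment} gives
\[
D^2-D(\varepsilon_\F+\Lambda)\le\langle\hat Q-h,R_{\hat Q}\rangle
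\le c\Lambda(D+2\Lambda).
\]
Thus $D\le c(\varepsilon_\F+\Lambda)$, and
$\|\hat Q-\T\hat Q\|\le D+\varepsilon_\F\le c(\varepsilon_\F+\Lambda)$. Parts (b)
and (a) of Lemma~\ref{lem:basic} give the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fqe}}

\begin{proof}
Work on the policy event at level $\delta/2$ and the $K$ regression events at
level $\delta/(2K)$. Let $\Pi$ be the projection in $L^2(\nu)$ onto the closure
of the convex set $\F$. It satisfies
\begin{equation}\label{eq:proj}
\|f-\Pi y\|^2\le\|y-f\|^2-\|y-\Pi y\|^2\quad(f\in\F),\qquad
\|\Pi y-\Pi y'\|^2\le\langle\Pi y-\Pi y',y-y'\rangle .
\end{equation}
Put $\Delta_k=\hat Q^{(k)}-Q^\star$ and define
\[
v_k=\T\hat Q^{(k-1)}-Q^\star=\gamma P\mu\Delta_{k-1},\qquad
h_k=\Pi\T\hat Q^{(k-1)}-\Pi Q^\star .
\]
Then
\[
\Delta_k-h_k=\bigl(\hat Q^{(k)}-\Pi\T_{\hat u}\hat Q^{(k-1)}\bigr)
+\bigl(\Pi\T_{\hat u}\hat Q^{(k-1)}-\Pi\T\hat Q^{(k-1)}\bigr)
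+\bigl(\Pi Q^\star-Q^\star\bigr).
\]
By \eqref{eq:proj}, Assumption~\ref{ass:reg}, and Lemma~\ref{lem:basic}(c),
\[
\|\Delta_k-h_k\|\le\epsilon
:=\rho_Q(n,\delta/(2K))+\varepsilon_\pi(\delta/2)+a_\F .
\]

The second inequality in \eqref{eq:proj} reads
$\|h_k\|^2\le\langle h_k,v_k\rangle$, which is equivalent to
$\|h_k-v_k/2\|\le\|v_k\|/2$. Since $\nu_0\le\nu$, Lemma~\ref{lem:split} gives
\[
\|h_k\|_{\nu_0}\le\tfrac12\|v_k\|_{\nu_0}+\tfrac12\|v_k\|
\le\frac{\gamma(1+\sqrt C)}2\,\|\Delta_{k-1}\|_{\nu_0}.
\]
Hence $\|\Delta_k\|_{\nu_0}\le\gamma_C\|\Delta_{k-1}\|_{\nu_0}+\epsilon$, and
$\|\Delta_{K-1}\|_{\nu_0}\le\gamma_C^{K-1}\|Q^\star\|+\epsilon/(1-\gamma_C)$. For
the last iterate, use
$\|h_K\|\le\|v_K\|\le\gamma\sqrt C\|\Delta_{K-1}\|_{\nu_0}$ and
$\gamma\sqrt C\le2\gamma_C$ to obtain
\[
\|\Delta_K\|\le2\gamma_C^K\|Q^\star\|+\frac{1+\gamma_C}{1-\gamma_C}\,\epsilon .
\]
Lemma~\ref{lem:basic}(a) completes the proof.
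\end{proof}

\section{Lower Bounds}

The hard instance is a ladder on which the inequalities in the proof of
Lemma~\ref{lem:key} are nearly tight. Each level contains recurrent states, which
stay at that level, and transient states, which may move up. The estimator cannot
tell the two types apart, and their signals largely cancel. Along the ladder, the
unknown part of the value grows geometrically while the sampling mass decays
geometrically.

Throughout, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on
$(\gamma,C_1,C_2,C_3)$.

\subsection{Parameters of the ladder}

Below, $m_i$ is the mass of the recurrent states at level $i$, $D_i$ is the size
of the unknown part of their value, $w_i$ is the mass that moves up, and
$\lambda_i$ is the fraction of the signal that is not canceled.

\begin{lemma}\label{lem:ladder}
There is $\bar c>0$ such that, for all $c_0\in(0,\bar c]$ and $\eta\in(0,1]$,
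there are an integer $L\ge0$ and numbers $m_i>0$, $D_i\in(0,1]$,
$\lambda_i\in[0,1]$, and $w_i\ge0$, for $0\le i\le L$, with the following
properties. We have $\lambda_L=1$, $w_L=0$, and $w_i>0$ for $i<L$. With
$\beta_i=(1-\gamma)D_i/\gamma$ and $w_{-1}=0$, we have $\beta_i\le1/6$ and
\begin{gather}
w_i(\gamma D_{i+1}-D_i)=\gamma m_i(1-\lambda_i)\beta_i(1+\beta_i)
\qquad(i<L),\label{eq:P1}\\
w_{i-1}\le(C-1-3C\beta_i)\,m_i\qquad(i\le L),\label{eq:P2}\\
\textstyle\sum_i(2m_i+w_i)\le\min\{1-1/C_2,\ (1-1/C_1)/C_2\},\label{eq:P3}\\
\textstyle I:=\sum_im_i\lambda_i^2\beta_i^2\lesssim c_0^2\eta^2,\qquad
\Sigma^2:=\sum_im_iD_i^2\gtrsim c_0^2\,\omega(\eta)^2.\label{eq:P4}
\end{gather}
\end{lemma}

\begin{proof}
If $\gamma_C<1$, take $L=0$, $D_0=c_0\eta$, $\lambda_0=1$, and $w_0=0$. All
claims hold when $\bar c$ and $m_0$ are small constants.

Otherwise, let $p=p_\star\ge2$ and $y=p/\{\gamma(p-1)\}>1$. Since
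$(C-1)\psi(p)=1-\gamma$,
\begin{equation}\label{eq:y}
\gamma y-1=\frac1{p-1},\qquad (C-1)y^{-p}=(p-1)(1-\gamma).
\end{equation}
Set $D_i=D_0y^i$, and choose the remaining quantities as follows:
\[
\begin{array}{llll}
p>2: & L=\lfloor\log_y\eta^{-2/p}\rfloor, & D_0=c_0\eta^{2/p},
& \lambda_i=1\{i=L\};\\[4pt]
p=2: & L=\lfloor\log_y\eta^{-1/2}\rfloor, & D_0=c_0\eta\sqrt{L+1},
& \lambda_i=1-\bigl(\frac{L-i}{L+1-i}\bigr)^2 .
\end{array}
\]
In the first case $D_L\le c_0$. In the second,
$D_L\le c_0\sqrt{\eta(L+1)}\lesssim c_0$. The $\beta_i$ grow geometrically, so a
small $\bar c$ ensures that $D_L\le1$ and $\sum_i\beta_i\le(C-1)/(6C)$. Starting
from $m_0>0$, define
\[
w_i=(C-1)y^{-p}(1-\lambda_i)(1+\beta_i)\,m_i\quad(i\le L),\qquad
m_{i+1}=\frac{w_i}{C-1-3C\beta_{i+1}}\quad(i<L).
\]
Then \eqref{eq:P2} holds. By \eqref{eq:y}, the left side of \eqref{eq:P1} equals
$(1-\gamma)D_i(1-\lambda_i)(1+\beta_i)m_i$, which is the right side.

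Let $\Gamma_i=\prod_{j<i}(1-\lambda_j)$. The bound on $\sum_i\beta_i$ gives
$\prod_j(1+\beta_j)\le e^{1/6}$ and $\prod_j\{1-3C\beta_j/(C-1)\}\ge1/2$. Hence
\[
m_0\,y^{-pi}\,\Gamma_i\le m_i\le3m_0\,y^{-pi}\,\Gamma_i .
\]
Since $w_i\le(C-1)m_{i+1}$ for $i<L$, condition \eqref{eq:P3} holds when $m_0$ is
a small constant.

It remains to check \eqref{eq:P4}. If $p>2$, then $y^{-L}\le y\,\eta^{2/p}$, so
\[
I\lesssim D_0^2\,y^{-(p-2)L}\lesssim c_0^2\eta^2,\qquad
\Sigma^2\ge m_0D_0^2\gtrsim c_0^2\eta^{4/p}.
\]
If $p=2$, then $\Gamma_i=\{(L+1-i)/(L+1)\}^2$ and $\lambda_i\le2/(L+1-i)$, so
\[
I\lesssim D_0^2\sum_i\Gamma_i\lambda_i^2\le\frac{4D_0^2}{L+1}=4c_0^2\eta^2,\qquad
\Sigma^2\ge m_0D_0^2\sum_i\Gamma_i\ge\frac{m_0}3\,c_0^2\eta^2(L+1)^2 .
\]
Finally, $L+1\gtrsim\log(e/\eta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix the constant $c_0$ in Lemma~\ref{lem:ladder} small enough that
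$I\le\eta^2/8$ for every $\eta\in(0,1]$. Then $\Sigma\gtrsim\omega(\eta)$. Steps
1--5 prove part (a), for which we take $\eta=\sqrt{d/n}$. Put
$t_i=m_i(1-\lambda_i)\beta_i$ and $M=(2n+1)^2$.

\emph{Step 1: the instances.}
The states are a sink $\bot$ and the tuples $(k,i,z,\tau,j)$, with block
$k\in[d]$, level $i\in\{0,\dots,L\}$, sign $z\in\{-1,1\}$, type
$\tau\in\{\mathsf R,\mathsf T\}$, and index $j\in[M]$. We set $z=0$ at the sink.
The actions are $0$ and $1$, and
\[
\mu(0\mid s)=1,\qquad \pi(0\mid s)=1/C_3,\qquad g(s)=-\log C_3-z .
\]
At level $i$, the distribution $\rho$ gives mass $m_i/(2dM)$ to each
$\mathsf R$-state and $(t_i+w_i)/(2dM)$ to each $\mathsf T$-state. The remaining
mass is on $\bot$.

Fix $\theta\in\{-1,1\}^d$. The sink is absorbing, and action $1$ always leads to
it. From a state in block $k$ and level $i$, action $0$ leads to an
$\mathsf R$-state of block $k$ with an independent uniform index. The new level
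and sign $z'$ are drawn as follows.
\begin{itemize}
\item From an $\mathsf R$-state, the level remains $i$ and $z'$ has mean
$\theta_k\beta_i$.
\item From a $\mathsf T$-state with $i<L$, with probability $t_i/(t_i+w_i)$ the
level remains $i$ and $z'=-\theta_k$. Otherwise the level becomes $i+1$ and $z'$
is uniform.
\end{itemize}
The $\mathsf T$-states at level $L$ have mass zero; we let them move like
$\mathsf R$-states.

To hide the types, replace $(\tau,j)$ by a label $\sigma(\tau,j)$, where
$\sigma:\{\mathsf R,\mathsf T\}\times[M]\to[2M]$ is a bijection. The family is
indexed by $(\theta,\sigma)$, and its members share one state space.

\emph{Step 2: realizability.}
Define $Q_\theta(\bot,0)=0$ and
\[
Q_\theta(s,0)=z+\theta_kD_i\quad(s\ne\bot),\qquad
Q_\theta(s,1)=z+\log(C_3-1)\quad(\text{all }s).
\]
Let $\F=\{Q_\theta:\theta\in\{-1,1\}^d\}$. These functions do not depend on the
labels, and \eqref{eq:B} holds with a constant $B_0$ depending only on $C_3$.

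The Bellman equation for $Q_\theta$ is immediate at the sink and for action $1$.
For action $0$ we have $u^\star-g=z$, so we must check that
$\gamma\,\E[Q_\theta(s',0)\mid s,0]=\theta_kD_i$. At an $\mathsf R$-state the left
side is $\gamma\theta_k(\beta_i+D_i)=\theta_kD_i$. At a $\mathsf T$-state with
$i<L$, the required identity is
\[
\gamma\{t_i(D_i-1)+w_iD_{i+1}\}=(t_i+w_i)D_i .
\]
It rearranges to $w_i(\gamma D_{i+1}-D_i)=\gamma t_i(1+\beta_i)$, which is
\eqref{eq:P1}. Thus $Q^\star=Q_\theta$. The reward is
$r_\theta:=Q_\theta-\mu Q_\theta+g$, and for $s\neq\bot$,
\begin{equation}\label{eq:rtheta}
r_\theta(s,1)=g(s)+\log(C_3-1)-\theta_kD_i .
\end{equation}

\emph{Step 3: coverage.}
Clearly $\mu\le C_3\pi$. Let $d_\mu$ give each $\mathsf R$-state the mass
\[
\frac{C_2m_i}{2dM}\cdot\frac{1+\theta_k\beta_iz}{1+\beta_i},
\]
give no mass to $\mathsf T$-states, and put the rest on $\bot$. Under action $0$,
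the $\mathsf R$-states of one block and level form a closed class whose common
next-state law is proportional to these masses. Hence $d_\mu$ is stationary. By
\eqref{eq:P3}, $\rho(\bot)\ge1/C_2$ and $d_\mu(\bot)\ge1/C_1$, so both state
inequalities in Assumption~\ref{ass:cov} hold at the sink. Away from the sink,
$d_\mu\le C_2\rho$ by construction.

The measure $\nu P$ gives no mass to $\mathsf T$-states. To an $\mathsf R$-state
in block $k$ and level $i$ with sign $z$, it gives
\[
\frac{m_i(1+\theta_k\beta_iz)+t_i(1-\theta_kz)+w_{i-1}}{2dMC_3}
=\frac{m_i+t_i+\theta_kz\,m_i\lambda_i\beta_i+w_{i-1}}{2dMC_3}.
\]
By \eqref{eq:P2}, the numerator is at most
\[
m_i(1+\beta_i)+(C-1-3C\beta_i)m_i\le Cm_i(1-2\beta_i)
\le Cm_i\,\frac{1-\beta_i}{1+\beta_i}.
\]
Since $C/C_3=C_1C_2$, this proves $\nu P\le C_1d_\mu$.

\emph{Step 4: information in the unlabeled data.}
Let $q_\theta$ be the law of one transition after both labels are deleted. Only
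the outcomes $((k,i,z),0,(k,i,z'))$ have probabilities that depend on $\theta$.
These probabilities are
\begin{equation}\label{eq:visible}
\frac{m_i+t_i+\theta_kz'\,m_i\lambda_i\beta_i}{4dC_3}.
\end{equation}
If $\theta$ and $\theta'$ differ in one coordinate, then
\[
\sum\bigl(\sqrt{q_\theta}-\sqrt{q_{\theta'}}\bigr)^2
\le\sum\frac{(q_\theta-q_{\theta'})^2}{q_\theta+q_{\theta'}}
\le\sum_{i=0}^L4\cdot\frac{(2m_i\lambda_i\beta_i)^2}{4dC_3\cdot2m_i}
\le\frac{2I}d .
\]
This squared Hellinger distance is subadditive over products, and its square root
bounds total variation. The total variation distance between
$q_\theta^{\otimes n}$ and $q_{\theta'}^{\otimes n}$ is therefore at most
$\sqrt{2nI/d}\le1/2$. It follows that, for uniform $\theta$, any randomized guess
of $\theta_k$ from the unlabeled data is wrong with probability at least $1/4$.

\emph{Step 5: from estimation to testing.}
We use Assouad's method. Draw $\theta$ and $\sigma$ independently and uniformly.
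Draw one more independent uniform index $j_0\in[M]$, and put
$\ell_0=\sigma(\mathsf R,j_0)$. Given an estimator $\hat r$, write
$s_{kiz}=(k,i,z,\ell_0)$ and define, for $v\in\{-1,1\}$,
\[
\mathcal L_k(v)=\sum_{i,z}\frac{m_i}2
\bigl\{\hat r(s_{kiz},1)-g(s_{kiz})-\log(C_3-1)+vD_i\bigr\}^2 .
\]
Let $\hat\theta_k$ minimize $\mathcal L_k$. Since
$\mathcal L_k(1)+\mathcal L_k(-1)\ge2\Sigma^2$, we have
$\mathcal L_k(\theta_k)\ge\Sigma^2$ whenever $\hat\theta_k\ne\theta_k$.
Restricting the loss to $\mathsf R$-states and action $1$, and using
\eqref{eq:rtheta}, gives
\[
\E\|\hat r-r_\theta\|^2\ge\frac{1-1/C_3}d\sum_k\E\,\mathcal L_k(\theta_k)
\ge\frac{(1-1/C_3)\,\Sigma^2}d\sum_k\Pr(\hat\theta_k\ne\theta_k).
\]

The guess $\hat\theta_k$ depends on the unlabeled data, the observed labels, and
$\ell_0$. Generate an independent uniform index for each of the $2n$ observed
states, leaving it unused at the sink. Let $\mathcal E$ be the event that these
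indices and $j_0$ are all distinct. By the choice of $M$,
$\Pr(\mathcal E)\ge1/2$. The event $\mathcal E$ is independent of $\theta$, the
unlabeled data, and the types. Conditionally on all of these and on $\mathcal E$,
the labels form a uniformly random tuple of distinct elements of $[2M]$, because
$\sigma$ is uniform. On $\mathcal E$, therefore, $\hat\theta_k$ is a randomized
function of the unlabeled data. Step 4 gives
$\Pr(\hat\theta_k\ne\theta_k)\ge1/8$, and so
\begin{equation}\label{eq:assouad}
\E\|\hat r-r_\theta\|^2\ge(1-1/C_3)\,\Sigma^2/8\gtrsim\omega(\eta)^2 .
\end{equation}
The worst-case risk is at least this average risk, which proves (a).

\emph{Step 6: misspecification.}
For (b), take $d=1$ and the given $\eta$. From $\mathsf R$-states, change the
mean of $z'$ to $\theta_1(1-\lambda_i)\beta_i$, and make the same change in the
numerator of $d_\mu$. This deletes the term containing $\theta_k$ from
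\eqref{eq:visible} and from the final expression for $\nu P$. The inequalities in
Step 3 remain valid. The unlabeled data no longer depend on $\theta$, so
\eqref{eq:assouad} holds for every $n$.

The residual $Q_\theta-\T Q_\theta$ now equals $\gamma\theta_1\lambda_i\beta_i$
at $\mathsf R$-states with action $0$, and it vanishes $\nu$-almost everywhere
else. Thus $b_\F\le\|Q_\theta-\T Q_\theta\|\le\sqrt I\le\eta$.
Lemma~\ref{lem:basic} gives
$\|r_\theta-r^\star\|\le\sqrt{C_3}\,\kappa\,\eta\lesssim\eta$. When
$\gamma_C\ge1$, we have $\omega(\eta)/\eta\to\infty$ as $\eta\to0$. For small
$\eta_0$, the triangle inequality and \eqref{eq:assouad} therefore give
$(\E\|\hat r-r^\star\|^2)^{1/2}\gtrsim\omega(\eta)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
The three cases are $\gamma_C<1$, $\gamma_C=1$, and $\gamma_C>1$, and in each the
stated rate is of order $\omega(\sqrt{d/n})$. The lower bound is
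Theorem~\ref{thm:lower}(a) with $\mathcal U=\{\pi\}$.

For the upper bound, take two disjoint subsamples of size
$n'=\lfloor n/2\rfloor$. On the first, fit $\hat\pi$ by maximum likelihood over
$\mathcal U$. Let $H^2(\pi')=\E_\rho\sum_a(\sqrt\pi-\sqrt{\pi'})^2$. Markov's
inequality, applied to the square root of the likelihood ratio, shows that $\pi'$
has likelihood at least that of $\pi$ with probability at most
$\{1-H^2(\pi')/2\}^{n'}$. By a union bound,
$H^2(\hat\pi)\le2\log(|\mathcal U|/\delta)/n'$ with probability at least
$1-\delta$. The averaged KL divergence is at most the averaged $\chi^2$
divergence, which is at most $4H^2(\hat\pi)/\underline p\le4e^BH^2(\hat\pi)$.
Hence Assumption~\ref{ass:pol} holds with
$\rho_\pi(n',\delta)^2=8e^B\log(|\mathcal U|/\delta)/n'$.

Run Algorithm~\ref{alg:iso} on the second subsample and apply
Theorem~\ref{thm:main} with $\delta=1/n$. Since $b_\F=0$ and $d\ge\log n$, we
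have $\Lambda/B=O(\sqrt{d/n})$. The squared error is therefore
$O(\omega(\sqrt{d/n})^2)$ with probability at least $1-1/n$. On the remaining
event the error is bounded in terms of $B$ and $\gamma$, so this event
contributes $O(1/n)$ to the risk. Since $1/n\le\omega(\sqrt{d/n})^2$, the result
follows.
\end{proof}

\end{document}
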